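# Group selection without the sparse Riesz condition in high-dimensional partially linear additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact selection of $q$ important groups among $p$ groups of size $d$ in a partially linear additive model. Guarantees for feasible methods typically need an incoherence condition, or a sparse Riesz condition whose rank grows with the condition number. We show that neither is needed when $d$ is at least of order $\log p$ and the coefficient vectors have random directions. For signals of comparable size, $O(\log q)$ convex programs select exactly, provided that the true model is well conditioned and no single unimportant group is nearly contained in its span. The unimportant groups may be arbitrarily correlated with one another. For signals of arbitrary sizes, a sparse Riesz condition of rank $(1+\eta)q$ suffices, whatever its spectrum bounds. Both results attain the optimal signal level $\sigma^2\sqrt{d\log p}/n$. Lower bounds show that the order $\log p$ for the group size cannot be reduced.

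*Key words and phrases.* Adaptive Lasso, group selection, random effects, semiparametric regression, sparse Riesz condition.

## 1 Introduction

Suppose that we observe $(Y_i,X_i,T_i)$, $1\le i\le n$, from
$$Y_i=\sum_{k=1}^pX_{ik}'\beta_k+\sum_{j=1}^Jg_j(T_{ij})+\varepsilon_i,\tag{1.1}$$
where $X_{ik},\beta_k\in\mathbb R^d$ and the $g_j$ are unknown functions. The set $S=\{k:\beta_k\ne0\}$ has at most $q$ elements, and $p$ may be far larger than $n$. We ask what a polynomial-time method really needs from the design in order to find $S$.

Wei (2012) removes the $g_j$ by spline projection and applies the adaptive group Lasso, following Wei and Huang (2010). The key assumption is the sparse Riesz condition (SRC) of Zhang and Huang (2008): the Gram matrix of any $q^*$ groups has its spectrum in $[c_*,c^*]$. The rank $q^*$ must exceed $(2+4\bar\gamma)q$, where $\bar\gamma$ is the sparse condition number. Later guarantees use restricted eigenvalue or Riesz-type conditions as well (Lounici et al. (2011), Bi and Pan (2018), Zhang et al. (2021)). For worst-case coefficients, there is evidence that such restrictions are the price of efficient computation (Zhang, Wainwright and Jordan (2014), Lin, Mirrokni and Woodruff (2026)).

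Random coefficients have been studied mainly in the multichannel case, where $d$ regressions share one design. Gribonval et al. (2008) and Eldar and Rauhut (2010) allow $d$ of order $\log p$, under coherence or irrepresentable-type conditions. Subspace methods need only that $S\cup\{k\}$ be well conditioned for each $k$, but at that level of generality they need $d\ge q$ (Feng and Bresler (1996), Lee, Bresler and Junge (2012)). Covariance matching has been analyzed for incoherent or random designs (Pal and Vaidyanathan (2015), Fengler et al. (2021)).

We prove three results for general grouped designs.

1. With random directions and $d\gtrsim\log p$, polynomial-time selection needs only a condition on the sets $S\cup\{k\}$ (Theorem 3.1). Nothing is assumed about two or more unimportant groups jointly.
2. The bound on the ratio of signal sizes in that theorem can be removed under an SRC of rank $(1+\eta)q$ with arbitrary $\bar\gamma$. A small fraction of the groups may then have worst-case coefficients (Theorem 3.2). This rank is below the $2q$ needed even to identify a worst-case $\beta$.
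3. The signal level and the group size cannot be improved in order (Theorem 3.3).

To our knowledge, the first two results are new even in the noiseless multichannel case. Our signal level $\sigma^2\sqrt{d\log p}/n$ lies below the level $\sigma^2d/n$ at which a group can be estimated. Levels of this type are known for sequence models (Butucea et al. (2023)) and for exhaustive search (Wahl (2014)).

The method selects variances instead of coefficients. Its moment equations are those of Haseman and Elston (1972) and of covariance matching. That nonnegativity regularizes was observed by Slawski and Hein (2013) and Meinshausen (2013). The contraction of errors under reweighting follows T. Zhang (2013), and the forward and backward steps follow T. Zhang (2011). The new ingredient is the weight in (2.1), together with Lemma 1. Unimportant groups can cancel one another outside the true span, but their covariance matrices cannot, and the weight turns this fact into a restricted eigenvalue inequality.

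Section 2 defines the procedures and Section 3 states their properties. Section 4 gives two examples, Section 5 contains remarks, and Section 6 contains the proofs.

## 2 Penalized estimation of the group variances

We condition on the covariates. Let $Z$ be the spline design matrix for the $g_j$, let $P_Z$ project onto its columns, and let $g$ have entries $\sum_jg_j(T_{ij})$. Apply $n^{-1/2}(I-P_Z)$ to $Y$, $X_k$, $g$ and $\varepsilon$, and call the results $y$, $W_k$, $e$ and $z_0$. Then
$$y=\sum_{k\in S}W_k\beta_k+e+z_0 .$$
Put $\sigma_n^2=\sigma^2/n$ and $\rho=\|e\|$. With $m_n$ basis functions for each component of smoothness $s_g$, we have $\rho=O(Jm_n^{-s_g})$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and the groups are scaled so that $\|W_k\|\le1$. For symmetric matrices, write $\langle A,A'\rangle=\operatorname{tr}(AA')/d$ and $\|A\|_d^2=\langle A,A\rangle$. For a set $B$ of groups, $P_B$ projects onto the columns of $W_B=(W_k,k\in B)$. Define
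$$K_k(B)=(I-P_B)W_kW_k'(I-P_B),\qquad \omega_k(B)=\operatorname{tr}K_k(B)/d,\tag{2.1}$$
$$s_k(B)=y'K_k(B)y-\sigma_n^2\operatorname{tr}K_k(B),\qquad G_{kl}(B)=\langle K_k(B),K_l(B)\rangle .$$
We omit $B$ when it is empty. The weight $\omega_k(B)$ measures how much of group $k$ lies outside the span of $B$. Both procedures use $\sigma^2$, $q$ and a lower bound $b$ on the squared signal sizes.

**Procedure I.** Start with $B=\emptyset$ and repeat the following steps $1+\lfloor\log_4q\rfloor$ times.

*Step 1.* Compute a minimizer $\hat a$ over $v\in[0,\infty)^p$ of
$$\tfrac12v'Gv-s'v+\lambda\sum_k\omega_k(B)v_k.\tag{2.2}$$

*Step 2.* Replace $B$ by $\{k:\hat a_k>b/2\}$.

The second procedure treats signals of very different sizes. It has constants $M_0$, $M$ and $\delta$, which are specified in Section 6. Let $\|v\|_{(m)}$ be the sum of the $m$ largest $|v_k|$.

**Procedure II.** Start with $B=\emptyset$. Let $E$ be the smallest of $b,2b,4b,\dots$ that is at least $8\|y\|^2/c_*$. While $E\ge b$, set
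$$\ell=\max\{E/q,\ b/(2M)\},\qquad j=E/\ell,\qquad m=\lceil j\rceil,$$
perform the following steps, and halve $E$.

*Step 1.* As long as some $k\notin B$ has $s_k(B)>M_0\ell$, add one such $k$ to $B$.

*Step 2.* Let $\hat v$ minimize $\sum_{k\notin B}\omega_k(B)v_k$ subject to
$$0\le v_k\le M\ell,\qquad\|s(B)-G(B)v\|_{(m)}\le\delta^4E .$$
Add every $k$ with $\hat v_k>\delta\ell$ to $B$. Skip this step if the program is infeasible.

*Step 3.* Let $U_k$ be the $k$th block row of the pseudoinverse of $W_B$, and put $t_k=\|U_ky\|^2-\sigma_n^2\|U_k\|_F^2$. Delete from $B$ every $k$ with $t_k<\ell/100$.

Each procedure returns its final $B$. The only optimizations are convex quadratic and linear programs, so both run in polynomial time.

## 3 Properties of the procedures

Fix $L\ge\max(1,\log p)$. We use the following conditions.

**(A1)** The $\varepsilon_i/\sigma$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$. The noiseless case $\sigma=0$ is allowed.

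**(A2)** We have $|S|\le q\le p$, and each $k\in S$ has a size $a_k\ge b$. Each important group is of one of two kinds:

- It is *fixed* if $\beta_k$ is deterministic and $\|\beta_k\|^2=a_k$.
- It is *generic* if $\beta_k=\sqrt{a_k/d}\,\theta_k$. The coordinates of all the $\theta_k$ are independent of each other and of $\varepsilon$, with mean zero, variance one and sub-Gaussian norm at most $\kappa$.

**(A3)** The spectrum of $W_S'W_S$ lies in $[c_*,c^*]$, and $\omega_k(S)\ge\alpha$ for every $k\notin S$.

**(A4)** The spectrum of $W_A'W_A$ lies in $[c_*,c^*]$ whenever $|A\setminus S|\le\lceil\eta q\rceil$.

Here $c_*,\alpha,\eta\in(0,1]$. Generic groups form the usual random effects model, and they include coefficients of equal size with random signs. The design, the support and the sizes $a_k$ are not random. We place (A3) and (A4) on the projected design because conditions on $X$ alone cannot imply them: a linear covariate could equal one of the $T_j$.

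### 3.1 Selection with no sparse Riesz condition

**Theorem 3.1.** *Suppose that (A1)–(A3) hold, that all important groups are generic, and that $a_k\le\bar a$ for some $\bar a\ge b$. Take $\lambda=\alpha c_*b/64$. There is a constant $C_1=C_1(c_*,c^*,\alpha,\kappa)$ such that, if*
$$d\ge C_1(\bar a/b)^2L\qquad\text{and}\qquad b\ge C_1\big(\sigma_n^2\sqrt{dL}+\rho^2\big),\tag{3.1}$$
*then Procedure I returns $S$ with probability at least $1-e^{-L}$.*

**Remark 3.1.** The first part of (A3) is what one assumes to fit the true model when $S$ is known. The second part concerns one unimportant group at a time. Unimportant groups may be exact copies of one another, two of them may together span an important group, and each may share most of its columns with important groups. Thus the SRC may fail already at rank 2. For a given set $S$, condition (A3) can be checked in polynomial time.

### 3.2 Signals of arbitrary sizes

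**Theorem 3.2.** *Suppose that (A1), (A2) and (A4) hold. There are constants $M_0,M,\delta,C_2$, depending only on $(c_*,c^*,\eta,\kappa)$, with the following property. Suppose that at most $q/C_2$ important groups are fixed, that $d\ge C_2L$ if any group is generic, and that*
$$b\ge C_2\big\{\sigma_n^2(\sqrt{dL}+L)+\rho^2\big\}.\tag{3.2}$$
*Then Procedure II returns $S$ with probability at least $1-e^{-L}$.*

**Remark 3.2.** An SRC of rank $q+\lceil\eta q\rceil$ implies (A4). Hence the condition number, which multiplies $q$ in Wei's rank condition, multiplies only the number of fixed groups. For generic groups it affects only the constants.

**Remark 3.3.** When $S$ is selected, refitting by least squares gives the oracle estimators of $\beta$ and the $g_j$. The oracle estimator of $\beta$ has mean squared error at most $(\sigma^2qd/n+\rho^2)/c_*$.

### 3.3 Necessity of the signal level and the group size

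For lower bounds we take $J=0$, Gaussian errors, $|S|=q$ and $a_k=b$. The coordinates of $\theta_k$ are Gaussian in (i) and (ii), and random signs in (iii).

**Theorem 3.3.** *Let $p$ be sufficiently large and $q\le p^{1/4}$.*

*(i) For every design, if $b\le\sigma_n^2\sqrt{d\log p}$, then every selector fails with probability more than $1/2$ for some $S$.*

*(ii) Let $q\ge\log p$. There are a design and a family of supports, each satisfying (A3) with $c_*=\alpha=1/16$ and $c^*=1$, on which selection with error probability at most $1/2$ requires*
$$b\ge64\,\sigma_n^2d\,\big(p^{1/(256d)}-1\big).$$

*(iii) Fix an integer $t\ge2$. Let $n=\lfloor q\log p/8\rfloor$ and $2tqd\le n$. Let $X$ have independent $N(0,1)$ entries, and let $S$ be uniform. With probability tending to one as $p\to\infty$, $X/\sqrt n$ satisfies the SRC of rank $tq$ with bounds depending only on $t$. Nevertheless, for all $b,\sigma>0$ and all polynomials $f(X,Y)$ of degree at most $n$,*
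$$|\mathbb Ef-\mathbb E_0f|^2\le2p^{-1/4}\operatorname{Var}_0f,$$
*where the subscript $0$ means that $Y$ is replaced by an independent copy.*

If $d=o(\log p)$, the bound in (ii) is of larger order than $\sigma_n^2\log p$, which suffices for orthogonal designs. So under (A3), no method attains the orthogonal rate for small groups.

Part (iii) concerns computation under a full SRC. At high signal levels a selector would distinguish the two laws through its residual sum of squares, whereas no polynomial of degree up to $n\asymp q\log p$ does. This is a statement about polynomial tests, and it is only evidence about general algorithms. Its proof adapts the low-degree calculation for sparse regression in Bandeira et al. (2022).

## 4 Examples

In both examples $W_k=x_k\otimes I_d$ for unit vectors $x_k$, and there is no noise.

### 4.1 Random directions do not rescue the group Lasso

Let $u_1,u_2$ be orthonormal, and let the two important vectors be $(12u_1\pm5u_2)/13$. For $i=1,2$, add $R\ge4$ unimportant vectors $(24u_i+7f_{il})/25$, $1\le l\le R$. Here $f_{i1},\dots,f_{iR}$ are the unit vertices of a centered regular simplex in a separate orthogonal subspace.

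Any $R-1$ of these vectors are linearly independent. So the SRC holds at rank $R-1$, an arbitrarily large multiple of $q=2$, with bounds free of $d$. Theorem 3.1 therefore applies for large $d$.

Let both groups be generic with $a_k=b$. As $d\to\infty$, we have $\sum_k\|\beta_k\|\to2\sqrt b$ in probability. The unimportant groups alone represent $y$ exactly, with a sum of norms tending to
$$\tfrac{25}{24}\cdot\tfrac{17}{13}\sqrt{2b}<1.93\sqrt b .$$
A group Lasso solution $\tilde\beta$ cannot have a larger sum of norms than an exact representation. Hence, with probability tending to one, $\sum_k\|\tilde\beta_k-\beta_k\|\ge0.07\sqrt b$ for every positive penalty level. The initial estimator of the adaptive group Lasso is inconsistent.

### 4.2 Random directions cannot be dropped

Let $x_1,x_2=(\pm1,0,1)'/\sqrt2$ and $x_3,x_4=(0,\pm1,1)'/\sqrt2$. Any three are independent. So both $\{1,2\}$ and $\{3,4\}$ satisfy (A3), and also (A4) with $\eta=1/2$. But $x_1+x_2=x_3+x_4$, so the fixed coefficients $\beta_1=\beta_2=\xi$ and $\beta_3=\beta_4=\xi$ give identical data.

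## 5 Concluding remarks

For groups of size at least of order $\log p$ with random directions, the usual global conditions on the design can be avoided in polynomial time. Example 4.1 shows that a change of method is needed to obtain this gain.

The results have limits. We assumed equal group sizes, a known error variance, and isotropic generic coefficients; a known covariance shape can be absorbed into $W_k$. We have not shown that (A3) alone suffices when $\bar a/b$ is of larger order than $\sqrt{d/\log p}$. Theorem 3.2 covers that case at the price of (A4).

## 6 Proofs

We begin with two lemmas. The first is deterministic.

**Lemma 1.** *Let $\|W_k\|\le1$ for all $k$. Suppose that $W_A'W_A\succeq c_*I$ and that $\omega_k(A)\ge\alpha$ for $k\notin A$. Let $h_k\ge0$ for $k\notin A$, and put $H=\sum_kh_kK_k$. Then, for every set $B$ and every $D\subset A$,*
$$\alpha\|h_{A^c}\|_1\le\sum_k\omega_k(B)h_k+\sqrt{|A\triangle B|}\,\|H\|_d,\tag{6.1}$$
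$$c_*\|h_D\|_1\le\sqrt{|D|}\,\|H\|_d+\|h_{A^c}\|_1.\tag{6.2}$$

**Proof.** We have
$$\sum_k\omega_k(B)h_k=\langle I-P_B,H\rangle=\langle I-P_A,H\rangle+\langle P_A-P_B,H\rangle .$$
The first term on the right equals $\sum_{k\notin A}\omega_k(A)h_k\ge\alpha\|h_{A^c}\|_1$. The matrices $P_A-P_{A\cap B}$ and $P_B-P_{A\cap B}$ are projections of ranks at most $d|A\setminus B|$ and $d|B\setminus A|$, and their inner product is nonnegative. Hence $\|P_A-P_B\|_d^2\le|A\triangle B|$, however ill conditioned $W_B$ may be. The Cauchy–Schwarz inequality gives (6.1).

Let $V=W_A(W_A'W_A)^{-1}$. Let $\Lambda$ be block diagonal, with blocks $\operatorname{sign}(h_k)I_d$ on $D$ and zero elsewhere, and put $Q=V\Lambda V'$. Then $W_A'QW_A=\Lambda$, $\|Q\|\le1/c_*$ and $\operatorname{rank}Q\le d|D|$. Thus
$$\|h_D\|_1=\langle Q,H\rangle-\sum_{k\notin A}h_k\langle Q,K_k\rangle ,$$
where $\|Q\|_d\le\sqrt{|D|}/c_*$ and $|\langle Q,K_k\rangle|\le1/c_*$. This gives (6.2). □

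**Lemma 2.** *Let $z=\Gamma\xi$, where $\|\Gamma\|\le\tau$ and $\xi$ has independent centered coordinates of sub-Gaussian norm at most $\kappa$. Let $x$ be independent of $z$, let $A$ be a fixed symmetric matrix, and let $u\ge1$. With probability at least $1-4e^{-u}$,*
$$|z'Az-\mathbb Ez'Az|\le C\tau^2(\|A\|_F\sqrt u+\|A\|u),\qquad|x'Az|\le C\tau\|Ax\|\sqrt u,$$
*where $C$ depends only on $\kappa$.*

**Proof.** The first bound is the Hanson–Wright inequality (Rudelson and Vershynin (2013)) for $\Gamma'A\Gamma$. The second is the sub-Gaussian tail bound, conditionally on $x$. □

**Proof of Theorem 3.1.** Write $y=e+z$. Lemma 2 applies to $z$ with $\tau^2=\sigma_n^2+c^*\bar a/d$. Put $N(A)=y'Ay-\mathbb Ez'Az$, which is linear in $A$. With $a_k=0$ off $S$, we have $s_k=(Ga)_k+N(K_k)$.

For $v\in\mathbb R^S$, let $\Lambda_v$ be block diagonal with blocks $v_kI_d$. Then $\sum_{k\in S}v_kK_k=W_S\Lambda_vW_S'$, so
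$$\Big\|\sum_{k\in S}v_kK_k\Big\|_d\ge c_*\|v\|,\qquad\Big\|\sum_{k\in S}v_kK_k\Big\|\le c^*\|v\|_\infty.\tag{6.3}$$
In particular, $G_{SS}\succeq c_*^2I$.

Define the oracle vector by $a^\circ_S=G_{SS}^{-1}s_S$ and $a^\circ_{S^c}=0$, and put $r=s-Ga^\circ$. Then $r_S=0$. Let $\Pi$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle$, onto the span of $\{K_l:l\in S\}$. We have
$$a_k^\circ-a_k=N\Big(\sum_{l\in S}(G_{SS}^{-1})_{kl}K_l\Big)\quad(k\in S),\qquad r_k=N(K_k-\Pi K_k)\quad(k\notin S).$$
By (6.3) and $\|K_k\|_d\le1$, these $p$ deterministic matrices are bounded in both $\|\cdot\|$ and $\|\cdot\|_d$ by a constant depending on $c_*$ and $c^*$.

Apply Lemma 2 with $u=4L$, and use $d\ge L$. With probability at least $1-e^{-L}$, all $p$ quantities are at most $C(\tau^2\sqrt{dL}+\rho^2)$ in absolute value. For $C_1$ large, (3.1) then gives
$$\min_{k\in S}a_k^\circ\ge3b/4,\qquad\|r\|_\infty\le\alpha\lambda/2 .$$
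The rest of the argument is deterministic.

Consider one iteration and put $j=|B\triangle S|$. A minimizer of (2.2) exists because $G$ has nonnegative entries and a positive diagonal. Put $h=\hat a-a^\circ$, so that $h_{S^c}\ge0$ and $h'Gh=\|H\|_d^2$. Comparing (2.2) at $\hat a$ and at $a^\circ$ gives
$$\tfrac12\|H\|_d^2-r'h+\lambda\sum_k\omega_k(B)h_k\le0 .$$
By (6.1),
$$\tfrac12\|H\|_d^2+\tfrac12\alpha\lambda\|h_{S^c}\|_1\le\lambda\sqrt j\,\|H\|_d .$$
Therefore $\|H\|_d\le2\lambda\sqrt j$ and $\|h_{S^c}\|_1\le\lambda j/\alpha$.

The new set thus contains at most $2\lambda j/(\alpha b)\le j/32$ unimportant groups. Let $D$ be the set of important groups that it misses. Then $|h_k|\ge b/4$ on $D$, and (6.2) gives
$$|D|\le\tfrac18\sqrt{j|D|}+\tfrac1{16}j .$$
Hence $|D|\le j/8$. Each iteration therefore divides $|B\triangle S|$ by at least four. This number is at most $q$ initially, so it is zero at the end. □

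**Proof of Theorem 3.2.** Take $M_0=16(c^*+1)/\eta$ and $M=8M_0/c_*^2$. Below, $C$ denotes constants depending only on $(c_*,c^*,\eta,\kappa)$. We choose $\delta$ small in terms of these constants, and then $C_2$ large in terms of $\delta$.

Write $a(D)=\sum_{k\in D\cap S}a_k$. In every round,
$$j=\min\{q,2ME/b\}\ge1,\qquad m\le\min\{2j,q\},\qquad b\le2M\ell .$$
We show by induction that each round starts with
$$a(S\setminus B)\le E,\qquad|B\setminus S|\le\eta j/4.\tag{6.4}$$
The first inequality implies $|S\setminus B|\le j$.

*The good event.* By Lemma 2, we may assume that $a_k/2\le\|\beta_k\|^2\le2a_k$ for all $k\in S$.

In a given round, let $F$ and $F'$ be the generic and the fixed important groups with $a_k\le M\ell$. Both sets are empty if $\ell=b/(2M)$, and otherwise $\ell=E/q$. So $a(F')\le ME/C_2$ in either case. Put
$$z=W_F\beta_F+z_0,\qquad x_B=e+\sum_{k\in S\setminus(B\cup F)}W_k\beta_k .$$
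For a deterministic $B$, these vectors are independent, and $(I-P_B)y=(I-P_B)(x_B+z)$. If $a(S\setminus B)\le E$, then $\|x_B\|^2\le(2+4c^*)E$.

Lemma 2 applies to $z$ with $\tau^2=\sigma_n^2+c^*\max_{k\in F}a_k/d$, the maximum being zero if $F$ is empty. The hypotheses give
$$\tau^2(\sqrt{dL}+L)\le C\ell/\sqrt{C_2}.$$

Consider all sets $B$ with $|B\triangle S|\le2m$, all lists $k_1,\dots,k_i$ of distinct indices with $i\le m$, and the matrices
$$\text{(a)}\ \ A=\sum_{l\le i}K_{k_l}(B\cup\{k_1,\dots,k_{l-1}\}),\qquad\text{(b)}\ \ A=\sum_{l\le i}\pm K_{k_l}(B).$$
Each has rank at most $md$ and satisfies $AP_B=0$. In (a), the summands have mutually orthogonal ranges, so $0\preceq A\preceq I$. In (b), splitting the list into parts of size at most $\lceil\eta q\rceil$ gives $\|A\|\le c^*(1+1/\eta)$.

There are at most $e^{CmL}$ such matrices. Over all rounds, there are at most $q(q+1)$ pairs $(m,F)$. Apply Lemma 2 with $u$ a large multiple of $mL$, and take a union bound. We obtain
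$$\Big|y'Ay-\sigma_n^2\operatorname{tr}A-x_B'Ax_B-\sum_{k\in F\setminus B}a_k\langle A,K_k\rangle\Big|\le\delta^5E\tag{6.5}$$
for all rounds and all such $(B,A)$ with $a(S\setminus B)\le E$.

For Step 3, take any such $B$ with $|B\setminus S|\le\lceil\eta q\rceil$, and any $D\subset B$ with $|D|\le m$. Stack the $U_k$, $k\in D$, into $U_D$, so that $\|U_D\|^2\le1/c_*$. Put $\mu_D=U_D(y-z_0)$. Apply Lemma 2 to $z_0$ with $A=U_D'U_D$ and $x=y-z_0$. The same union bound gives
$$\Big|\sum_{k\in D}t_k-\|\mu_D\|^2\Big|\le C\sigma_n\|\mu_D\|\sqrt{mL}+C\sigma_n^2m(\sqrt{dL}+L)\le\tfrac12\|\mu_D\|^2+\delta E.\tag{6.6}$$

Finally, if $S\neq\emptyset$, the component of $z_0$ along $W_S\beta_S$ is at most $C\sigma_n\sqrt L$ in absolute value. Together with (3.2), this gives $\|y\|\ge\|W_S\beta_S\|/2$. Hence $a(S)\le8\|y\|^2/c_*$, and (6.4) holds in the first round.

The constants can be chosen so that all these events hold together with probability at least $1-e^{-L}$. We now work on this event and assume (6.4).

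*Step 1 leaves little energy in large groups.* Apply (6.5), with a matrix of type (a), to the first $i\le m$ additions. This gives
$$iM_0\ell\le\|x_B\|^2+E+\delta^5E\le4(c^*+1)E .$$
So $i\le\eta j/4<m$. The step therefore stops after at most $\eta j/4$ additions. The resulting $B$ has $|B\setminus S|\le\eta j/2$, and $s_k(B)\le M_0\ell$ for all $k\notin B$.

Let $R=\{k\in S\setminus B:a_k>M\ell\}$. Then $x_B=W_R\beta_R+x'$, where $\|x'\|^2\le2\rho^2+2c^*a(F')\le\delta^5E$. The Schur complement $W_R'(I-P_B)W_R$ has its spectrum in $[c_*,c^*]$. Applying (6.5) to $A=\sum_{k\in R}K_k(B)$ gives
$$\frac{M_0}{M}a(R)\ge\sum_{k\in R}s_k(B)\ge\|W_R'(I-P_B)x_B\|^2-\delta^5E\ge\frac{c_*^2}4a(R)-C\delta^5E .$$
Since $M_0/M=c_*^2/8$, we have $a(R)\le C\delta^5E$. Consequently
$$\|x_B\|^2+a(S\setminus(B\cup F))\le C\delta^5E.\tag{6.7}$$

*Step 2 finds almost all the remaining energy.* Let $v^\circ_k=a_k$ on $F\setminus B$, and $v_k^\circ=0$ elsewhere. By (6.7), and by (6.5) with matrices of type (b),
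$$\|s(B)-G(B)v^\circ\|_{(m)}\le C\delta^5E\le\delta^4E .$$
Thus $v^\circ$ is feasible, and $h=\hat v-v^\circ$ satisfies $\sum_k\omega_k(B)h_k\le0$.

We have $|B\setminus S|+1\le\lceil\eta q\rceil$. So (A4) gives $\omega_k(B)\ge c_*$ for $k\notin B$, and $\omega_k(B\cup S)\ge c_*$ for $k\notin B\cup S$. In particular, $\|\hat v\|_1\le E/c_*$. It follows that
$$h'G(B)h\le\|G(B)h\|_{(m)}\big(\|h\|_\infty+\|h\|_1/m\big)\le C\delta^4E\ell .$$

Apply Lemma 1 to the matrices $(I-P_B)W_k$, $k\notin B$. Take $S\setminus B$ for both of the lemma's sets $A$ and $D$, take the lemma's set $B$ to be empty, and take $\alpha=c_*$. We obtain
$$\|h\|_1\le C\sqrt{j\,h'G(B)h}\le C\delta^2E .$$
Hence at most $C\delta j$ unimportant groups are added. The groups of $F\setminus B$ that are not added have total size at most $j\delta\ell+\|h\|_1$. By (6.7), the new $B$ satisfies
$$a(S\setminus B)\le C\delta E,\qquad|B\setminus S|\le\eta j.\tag{6.8}$$

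*Step 3 restores (6.4).* By (6.8), $\|\mu_D-\beta_D\|^2\le C\delta E$ for every $D\subset B$.

Let $D$ consist of at most $m$ retained unimportant groups. Then (6.6) gives $|D|\ell/100\le C\delta E$, so $|D|\le C\delta j<m$. The total number of retained unimportant groups is therefore at most $C\delta j\le\eta j/8$.

Now let $D$ consist of at most $m$ deleted important groups. We have $\|\mu_D\|^2\ge a(D)/4-C\delta E$, so (6.6) gives
$$a(D)\le8m\ell/100+C\delta E\le E/4 .$$
No more than $m$ important groups can be deleted. Otherwise $j<q$, and any $m$ of them would have $a(D)\ge jb=2ME$, a contradiction. Thus $a(S\setminus B)\le E/4+C\delta E\le E/2$ after the step.

Halving $E$ at most halves $j$, so (6.4) holds in the next round. In the last round $E=b$ and $j\le2M$. That round ends with $a(S\setminus B)\le b/2$ and $|B\setminus S|\le2CM\delta<1$. Therefore $B=S$. □

**Proof of Theorem 3.3.** (i) Reveal $q-1$ important groups and their coefficients. The last group is one of $p-q+1$ candidates. Under candidate $k$, the residual has law $N(0,\sigma_n^2I+bK_k/d)$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, its Kullback–Leibler divergence from $N(0,\sigma_n^2I)$ is at most
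$$b^2/(4\sigma_n^4d)\le(\log p)/4 .$$
Fano's inequality gives the claim.

(ii) Let $n=64qd$, and let $2\sqrt n\,W$ have independent $N(0,1)$ entries. The singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek (2001)). Take $u=\sqrt n/4$. Any given $q+1$ groups of $W$ then have singular values in $[1/4,3/4]$, except with probability $2e^{-2qd}\le2p^{-2}$.

Hence there is a realization of $W$ for which at least half of the sets $S$ of size $q$ have this property on $S\cup\{k\}$ for every $k$. These sets satisfy (A3), and there are at least $p^{q/2}/2$ of them.

For $S$ uniform on this family, Fano's inequality shows that error probability at most $1/2$ requires $I(S;y)\ge(q/8)\log p$. On the other hand, $\mathbb E\|W_S\beta_S\|^2\le qb$, so the capacity bound for the Gaussian channel gives
$$I(S;y)\le32qd\,\log\Big(1+\frac b{64d\sigma_n^2}\Big).$$
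Combining the two bounds proves (ii).

(iii) Consider a standard Gaussian matrix with $n$ rows and at most $n/2$ columns. For $2ev<1$, its least singular value is below $v\sqrt n$ with probability at most $(2ev)^{n/2}$ (Chen and Dongarra (2005)). There are at most $p^{tq}\le e^{16tn}$ sets of $tq$ groups. A union bound with $v=v(t)$ small, together with the upper tail quoted in (ii), gives the SRC.

Let $\bar\beta=\beta/\|\beta\|$, and standardize $Y$. Let $\varrho<1$ be the correlation of $Y_i$ with $X_i'\bar\beta$ given $\beta$; it is the same for every $\beta$. By Mehler's formula, the likelihood ratio given $\beta$ is
$$\prod_{i=1}^n\sum_{l\ge0}\varrho^lH_l(Y_i)H_l(X_i'\bar\beta),$$
where the $H_l$ are the orthonormal Hermite polynomials. Average over $\beta$ and project onto the polynomials of degree at most $n$. With $\bar\beta^*$ an independent copy having support $S^*$, the squared norm of the projection is
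$$\mathbb E\sum_{l\le n/2}\binom{n+l-1}{l}\big(\varrho^2\bar\beta'\bar\beta^*\big)^l .$$

Let $r=|S\cap S^*|$, so that $|\bar\beta'\bar\beta^*|\le r/q$. If $r\le q/2$, the sum is at most $(1-r/q)^{-n}\le e^{2nr/q}\le p^{r/4}$. If $r>q/2$, it is at most
$$2^{n/2}\{1-r/(2q)\}^{-n}\le p^{q/16}p^{r/8}\le p^{r/4}.$$
An overlap of size $r$ has probability at most $(q^2/p)^r\le p^{-r/2}$. The squared norm is therefore at most $1+\sum_{r\ge1}p^{-r/4}\le1+2p^{-1/4}$. The Cauchy–Schwarz inequality completes the proof. □

## References

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*.

Bi, S. and Pan, S. (2018). GEP-MSCRA for computing the group zero-norm regularized least squares estimator. arXiv:1804.09887.

Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.* **51**.

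Chen, Z. and Dongarra, J. J. (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* **27**.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I.

Eldar, Y. C. and Rauhut, H. (2010). Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inform. Theory* **56**.

Feng, P. and Bresler, Y. (1996). Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. *ICASSP*.

Fengler, A., Haghighatshoar, S., Jung, P. and Caire, G. (2021). Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. *IEEE Trans. Inform. Theory* **67**.

Gribonval, R., Rauhut, H., Schnass, K. and Vandergheynst, P. (2008). Atoms of all channels, unite! *J. Fourier Anal. Appl.* **14**.

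Haseman, J. K. and Elston, R. C. (1972). The investigation of linkage between a quantitative trait and a marker locus. *Behav. Genet.* **2**.

Lee, K., Bresler, Y. and Junge, M. (2012). Subspace methods for joint sparse recovery. *IEEE Trans. Inform. Theory* **58**.

Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* **39**.

Meinshausen, N. (2013). Sign-constrained least squares estimation for high-dimensional regression. *Electron. J. Stat.* **7**.

Pal, P. and Vaidyanathan, P. P. (2015). Pushing the limits of sparse support recovery using correlation information. *IEEE Trans. Signal Process.* **63**.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**.

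Slawski, M. and Hein, M. (2013). Non-negative least squares for high-dimensional linear models. *Electron. J. Stat.* **7**.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. Preprint.

Wei, F. (2012). Group selection in high-dimensional partially linear additive models. *Braz. J. Probab. Stat.* **26**.

Wei, F. and Huang, J. (2010). Consistent group selection in high-dimensional linear regression. *Bernoulli* **16**.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36**.

Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* **57**.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

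Zhang, Y., Zhu, J., Zhu, J. and Wang, X. (2021). A splicing approach to best subset of groups selection. arXiv:2104.12576.
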